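# The Cost of Fractional Entitlements in a Closed-Credit Economy: Limits of Truthful Slot Reallocation at a Common Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a capacity reduction scales down rights to indivisible items, those rights become fractional. Kim et al. settle them in credits at one common price, and bound the gain from misreporting through the probability that an agent moves that price. We determine the worst-case cost of making this probability small in one time block with $n$ agents. If each agent owns half an item and can use one, every common-price mechanism that is truthful for each realization of its randomness loses a constant fraction of the welfare in the worst case. With whole-item entitlements, a known mechanism loses at most one trade. Next, let agents use at most $M\ge2$ items, with $M$ fixed, and let each misreport be profitable with probability at most $q$. Up to an additive constant, the optimal worst-case expected number of misplaced items is $\Theta(\min\{n,1/q\})$, and it is $\Theta(\min\{\sqrt n,1/q\})$ when entitlements are integers. The upper bounds allow credit budgets and every continuous value-to-go function in the class of Kim et al. With half-item entitlements and two-item demands, tolerating a gain of $\epsilon$ in every realization still forces a loss of order at least $\min\{n,\epsilon^{-1/2}\}$. The lower bounds do not cover mechanisms that are truthful only in expectation.

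## I. Introduction

We consider markets in which agents hold rights to indivisible items and capacity then falls. Kim et al. [1] scale all rights proportionally, allocate whole items, and settle each agent's difference in reusable credits at a common price. Their auction is individually rational and budget balanced. Its expected gain from misreporting is at most a constant times $q_G$, the probability that one agent changes the price when the market is split into $G$ subgroups. They consider the hypothesis $q_G=O(1/G)$ and leave sharper efficiency and incentive guarantees open.

Our goal is to find the best guarantee of this kind over all common-price mechanisms. The answer depends on whether the entitlements are integers.

**Limits of a common price.** Truthful double auctions learn the price from agents who do not trade and are therefore indifferent to it. An agent with a fractional entitlement is never in this position, because every integer allocation leaves it buying or selling. Theorem 1 shows that no other way of learning the price can succeed. With half-item entitlements and unit demand, every mechanism that is truthful for each random seed loses $\Omega(n)$ welfare in the worst case. The impossibility theorem of [1] concerns exact efficiency with three agents, under a weaker incentive requirement. Ours shows a loss that stays a constant fraction however large the market is.

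Theorems 2 and 3 treat two-item demands. They bound the loss from below when profitable misreports are allowed but must be rare, or must be small.

**Proposed mechanisms.** Two mechanisms attain the bounds for rare misreports, with budgets and income effects (Theorems 4 and 5). Suppose each agent can use at most a fixed number $M\ge2$ of items. Up to an additive constant, the optimal worst-case expected number of misplaced items is as follows.

| Entitlements | Truthful for every seed | Misreports pay with probability $\le q$ |
|---|---|---|
| Fractional | $\Theta(n)$ | $\Theta(\min\{n,1/q\})$ |
| Integer | $\Theta(\sqrt n)$ | $\Theta(\min\{\sqrt n,1/q\})$ |

**Airport slot allocation.** In the application of [1], the results identify a design choice. An authority that settles fractional slots at the market price cannot have both truthfulness for every seed and a vanishing worst-case relative loss. With bounded demands, it can have both if it rounds the entitlements by lottery before bidding starts.

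Theorem 1 is proved in the text, and the remaining proofs are in the appendix.

## II. Related Work

**Bilateral exchange and double auctions.** Exact efficiency is generally impossible in bilateral trade [2], but trade reduction loses only one trade among unit traders [3]. SBBA achieves this at a single price and is truthful for every seed [4]. MUDA handles multi-unit traders with relative loss $O(M\sqrt{\ln k/k})$, where $k$ is the efficient volume [5]. It uses two prices, fixed trading roles and no budgets. Demand reduction under uniform pricing is studied in [6], and this incentive drives Theorems 2 and 3.

**Shared ownership.** With unrestricted transfers and Bayesian incentives, equal ownership shares make efficient trade possible [7]. Under a common price and dominant strategies, we find that they are the obstruction. For divisible goods, Barberà and Jackson [8] show that strategy-proof exchange stays inefficient in large economies under conditions that include anonymity and non-bossiness. We assume neither and allow randomization. Córdoba and Hammond [9] obtain asymptotically Walrasian outcomes using a balancing agent and a vanishing probability of manipulation. Our balancers play a similar role.

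**Stable common prices.** Goldberg and Hartline introduced consensus estimates [10] and studied single-price auctions that are truthful with high probability [11]. Ha and Hartline added cross-checking [12]. Our mechanisms use these ideas, together with min-wise sampling [13].

The closest quantitative result is due to Chen and Peng [14]. They prove a tight square-root loss of trading volume for uniform-price batch auctions, under an incentive condition that permits profitable overstatement of quantities. Their lower bound, like our Theorem 2, follows a path of profiles along which the price must move. An unfilled user in their model is indifferent to the price, so their rate corresponds to our integer case. For that case we obtain full truthfulness with budgets and income effects, a lower bound on welfare, and the dependence on $q$. Our main contribution is the fractional case, where the square root becomes linear.

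## III. Model

We use the model of [1] for one block and drop the block index.

### A. Preliminaries

There are $n$ agents and $C$ items. Agent $i$ can use at most $N_i\le M$ items. It has a credit balance $w_i\ge0$ and an *entitlement* (scaled endowment) $e_i\in[0,N_i]$, with $\sum_i e_i=C$. These public data form a *market*.

An outcome consists of a price $p\ge0$ and integers $x_i\in[0,N_i]$. Agent $i$ pays $(x_i-e_i)p$. The outcome is *feasible* if $\sum_i x_i\le C$ and each $x_i$ is *affordable*, meaning $(x_i-e_i)p\le w_i$.

Agent $i$ has marginal values $v_i(1)\ge\dots\ge v_i(N_i)\ge0$ and a predicted value-to-go $J_i$. Its utility is
$$U_i(x_i,p)=\sum_{j\le x_i}v_i(j)+J_i\big(w_i-(x_i-e_i)p\big).$$
We take $J_i$ to be continuous, nondecreasing and in the class $\mathcal J$ of [1]: it is concave, and $zJ'_{i,+}(z)$ is nondecreasing. Our mechanisms allow both $v_i$ and $J_i$ to be private. Our lower bounds use the known function $J_i(z)=z$.

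### B. Demand Thresholds

By [1, Propositions 1 and 3], $U_i(\cdot,p)$ is concave on the affordable quantities, and its largest maximizer $D_i(p)$ is nonincreasing in $p$. Define the *thresholds*
$$t_{ij}=\sup\{p:D_i(p)\ge j\}\in[0,\infty],\qquad 1\le j\le N_i.$$
The budget makes $t_{ij}$ finite whenever $j>e_i$.

To break ties, give the *label* $(i,j)$ the *key* $\kappa_{ij}=(t_{ij},i,-j)$, and order triples lexicographically. A *level* $c$ is a triple whose first coordinate is a finite price. The demand at level $c$ is
$$d_i(c)=|\{j:\kappa_{ij}\ge c\}|.$$

**Lemma 1 (Single-Peaked Utility).** *Fix a level with price $p$. Let $d$ be agent $i$'s true demand at that level, and let $\hat d$ be its demand under any report. Then all quantities up to $\bar d=\max\{d,\hat d,\lfloor e_i\rfloor\}$ are affordable. Moreover, $U_i(\cdot,p)$ is nondecreasing on $\{0,\dots,d\}$ and nonincreasing on $\{d,\dots,\bar d\}$.*

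## IV. Problem Formulation

A *mechanism* is a measurable map from reports and an independent random seed to a feasible outcome. In particular, every mechanism uses a common price.

### A. Normative Properties

**Participation and budget balance.** We keep the two requirements that [1] establishes for its auction.

**Definition 1 (Admissibility).** A mechanism is *admissible* if two conditions hold for every profile and seed:

1. It is non-myopically individually rational (NIR): $U_i(x_i,p)\ge\sum_{j\le\lfloor e_i\rfloor}v_i(j)+J_i(w_i)$.
2. It is weakly budget balanced (WBB): $\sum_i(x_i-e_i)p\ge0$.

WBB implies the weak nontrader neutrality of [1]. It also forces $\sum_i x_i=C$ whenever $p>0$.

**Incentives.** We compare a truthful report and a misreport using the same seed.

**Definition 2 (Truthfulness and Its Relaxations).** A mechanism is *$\epsilon$-truthful* if, for every seed and profile, no misreport raises an agent's utility by more than $\epsilon$. It is *truthful* if this holds with $\epsilon=0$. It is *$q$-manipulable* if, for every profile, agent and misreport, the misreport is strictly profitable with probability at most $q$.

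The proof of [1, Theorem 4] shows that a misreport in that auction can pay only when it changes the price. Hence the auction is $q$-manipulable if $q_G\le q$ under all priors.

**Efficiency.** Let $x^*$ assign the $C$ items to the $C$ highest keys. When there is no tie in thresholds at the margin, $x^*$ is the allocation at which optimal demands clear the market. This is the outcome covered by the Pareto-efficiency result of [1].

**Definition 3 (Loss).** The number of *misplaced items* is $\Lambda=\sum_i(x_i^*-x_i)^+$. When $J_i(z)=z$ for all $i$, the *welfare loss* $W$ is the maximum total value of $C$ items minus the total value of $x$.

On every profile used in our lower bounds, $x^*$ maximizes welfare and no marginal value exceeds $25$, so $W\le25\Lambda$. For the upper bounds, observe that $\|d(c)-x^*\|_1=|\sum_i d_i(c)-C|$ at every level $c$. Thus, if $\sum_i x_i=C$,
$$\Lambda=\tfrac12\|x-x^*\|_1\le\|x-d(c)\|_1. \tag{1}$$

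### B. An Impossibility Result

**Theorem 1 (Impossibility with Half Items).** *There is a constant $\delta>0$ such that the following holds for all sufficiently large even $n$. Let $e_i=1/2$, $N_i=1$, $w_i=1$ and $J_i(z)=z$ for all $i$, with values in $[0,1]$. Then every truthful mechanism has $\mathbb E W\ge\delta n$ on some profile.*

The theorem needs neither NIR nor WBB. If instead half of the agents own one item each, SBBA [4] is truthful and has $W\le1$.

We first describe a truthful mechanism with its seed fixed. Up to a constant, an agent with value $v$ gets $v-p/2$ if it is served and $p/2$ otherwise. Fix the other agents' values. All reports under which agent $i$ is served must produce the same price $p_1$. Since an unserved agent also cares about the price, all remaining reports must produce the same price $p_0$.

Call $i$ *forced* if its allocation does not depend on its report. Otherwise it has a *cutoff* $\tau=(p_0+p_1)/2\in[0,1]$, and it is served above $\tau$ and unserved below $\tau$. Call such an agent *pivotal* if $p_0\ne p_1$. We obtain the following property.

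> **(P)** If changing one agent's value from $s$ to $t$ changes the price from $a$ to $b\neq a$, then that agent is pivotal, and its cutoff $(a+b)/2$ lies weakly between $s$ and $t$.

Any one value can be moved to either $0$ or $1$ without changing the price. So the price takes at most $2^n$ values. Let $\Gamma$ be the finite set consisting of these prices and their pairwise midpoints.

**Lemma 2 (Locality of Cutoffs).** *Let $i$ be pivotal with cutoff $\tau$. Suppose another agent $j$ changes its value from $s$ to $t$, where $s$ and $t$ lie strictly on the same side of $\tau$. Then $i$ remains pivotal with cutoff $\tau$.*

*Proof.* Suppose $s,t<\tau$; the other case reverses the inequalities. Take $\eta>0$ smaller than the distance between any two points of $\Gamma$. With $v_j=s$, choose an unserved and a served report of $i$ within $\eta$ of $\tau$. They give prices $p_0,p_1$. Let $p_0',p_1'$ be the prices at the same two reports when $v_j=t$.

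By (P) applied to $i$, either $p_0'=p_1'$ or $p_0'+p_1'=2\tau$. By (P) applied to $j$, if $p_0'\ne p_0$ then $p_0+p_0'<2\tau$, that is, $p_0'<p_1$. Likewise, $p_1'\ne p_1$ implies $p_1'<p_0$.

If exactly one of the two prices changes, the new prices are unequal and their sum is not $2\tau$. This is impossible.

If both change, their sum is below $2\tau$, so $p_0'=p_1'=b$ for some $b$. At the two reports of $i$, agent $j$ then has the distinct cutoffs $(p_0+b)/2$ and $(p_1+b)/2$, both between $s$ and $t$. Replace $t$ by a value strictly between these cutoffs. Now exactly one price changes, which we have excluded. Hence neither price changes. ∎

The lemma says that a pivotal agent's cutoff cannot respond to how demand is distributed below it. Market clearing requires such a response.

*Proof of Theorem 1.* Suppose that, along a sequence $n\to\infty$, there are truthful mechanisms with worst-case expected loss $o(n)$. Draw $\theta\in[1/3,2/3]$ and $h,\ell\in[1/8,3/8]$ uniformly and independently. Then make each agent independently *high* (value $1$) with probability $h$, *low* (value $0$) with probability $\ell$, and *middle* (value $\theta$) otherwise. Almost surely $\theta\notin\Gamma$. Random error terms below are meant in probability.

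With probability tending to one, fewer than $n/2$ agents are high and fewer than $n/2$ are low. In that case
$$W=(1-\theta)\,\#\{\text{unserved high}\}+\theta\,\#\{\text{served low}\}+\theta\,\#\{\text{unallocated items}\}.$$
All three counts are therefore $o(n)$. It follows that $(1/2-h)n+o(n)$ middle agents are served and $(1/2-\ell)n+o(n)$ are unserved.

Whether an agent is forced, and to which allocation, does not depend on its own value. A forced agent is thus an unserved high agent or a served low agent with conditional probability at least $1/8$. Hence only $o(n)$ agents are forced.

Let $A$ be the set of non-high agents that are pivotal with cutoff above $\theta$. By Lemma 2, $A$ is determined by the seed, $\theta$ and the set of high agents. This has two consequences. First, $(|A|,h)$ is independent of $\ell$. Second, the number of middle agents in $A$ is $|A|\frac{1-h-\ell}{1-h}+o(n)$.

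Suppose $p<\theta$. An agent that is neither forced nor pivotal has cutoff $p$. So a middle agent that is not forced is unserved exactly when it belongs to $A$. On this event,
$$\frac{|A|}{n}=f(h,\ell)+o(1),\qquad f(h,\ell)=\frac{(1-h)(1/2-\ell)}{1-h-\ell}.$$

Symmetrically, let $B$ be the set of non-low agents that are pivotal with cutoff below $\theta$. It is determined by the seed, $\theta$ and the set of low agents, so $(|B|,\ell)$ is independent of $h$. If $p>\theta$, a middle agent that is not forced is served exactly when it belongs to $B$. On this event $|B|/n=f(\ell,h)+o(1)$.

Since $p\ne\theta$ almost surely, with probability tending to one at least one of the two approximations has error at most $1/256$. However,
$$-\frac{\partial f}{\partial\ell}=\frac{(1-h)(1/2-h)}{(1-h-\ell)^2}\ge\frac18 .$$
Given $(|A|,h)$, that accuracy in the first approximation confines $\ell$ to an interval of length at most $1/16$. This has probability at most $1/4$. The same bound holds for the second approximation, which is a contradiction. ∎

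### C. Lower Bounds for Approximate Truthfulness

For even $n$, consider two markets with $C=n/2$, $N_i=2$, $w_i=10$ and $J_i(z)=z$. In the *half-item market*, every entitlement is $1/2$. In the *whole-item market*, the first $n/2$ agents have entitlement $0$ and the others have entitlement $1$. We read $1/0$ as $\infty$.

**Theorem 2 (Rare Manipulation).** *There is a constant $\delta>0$ such that every admissible $q$-manipulable mechanism has, on some profile,*

1. *$\mathbb EW\ge\delta\min\{n,1/q\}-1$ in the half-item market;*
2. *$\mathbb EW\ge\delta\min\{\sqrt n,1/q\}-1$ in the whole-item market.*

The proof uses the bounds on manipulation and loss only on average, under priors in which the agents of unknown type are i.i.d. on three types. As a consequence, if the auction of [1] has $q_G=O(1/G)$ under all priors with $G\le n$ subgroups, its worst-case loss is at least of order $G$, up to an additive constant. This holds for any report-independent choice of subgroups.

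Theorem 2 counts every strict gain, however small. The next result shows that small gains are costly to exclude as well.

**Theorem 3 (Small Manipulation).** *There is a constant $\delta>0$ such that every admissible $\epsilon$-truthful mechanism in the half-item market has $\mathbb EW\ge\delta\min\{n,\epsilon^{-1/2}\}-1$ on some profile.*

## V. Mechanism Design

We now match Theorem 2. Both mechanisms need only the agents' thresholds.

### A. Proposed Mechanisms

*1) A stable price.* The first mechanism picks a level slightly below market clearing, in a way that one agent can rarely affect. It then rations as in [1].

**Algorithm 1** (arbitrary entitlements; integer parameter $L>M$).

1. Add $L$ dummy keys $(0,0,-j)$, with labels $(0,j)$ for $1\le j\le L$. They lie below all real keys.
2. Draw a uniformly random priority order on all labels.
3. Among the keys ranked $C+1,\dots,C+L$ from the top, let $c$ be the one whose label has first priority. Use the price of $c$.
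4. Give each agent $g_i=\min\{d_i(c),\lfloor e_i\rfloor\}$ items.
5. Distribute the remaining items in index order, giving agent $i$ at most $d_i(c)$ in total.

*2) An exactly truthful exchange.* With integer entitlements, an agent that could move the price can be held at its entitlement. Doing so unbalances the market, and other agents could exploit the resulting rationing. We therefore let a group with no influence on the price absorb the imbalance.

Write $z_i(c)=d_i(c)-e_i$, with positive and negative parts $z_i^+$ and $z_i^-$. For a set $X$ of agents, write $Z_X=\sum_{i\in X}z_i$ and $Z_X^\pm=\sum_{i\in X}z_i^\pm$.

**Algorithm 2** (integer entitlements).

1. Independently make each agent a *voter* (set $R$) with probability $\gamma=1/(M+1)$. Independently make each remaining agent a *quoter* (set $Q$) with probability $n^{-1/2}$, and a *balancer* (set $B$) otherwise. Draw $\xi$ uniformly from $\{1,\dots,\lceil\sqrt n\rceil\}$.
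2. The *candidates* are $c_0=(0,0,0)$ and the quoters' keys with finite thresholds. Let $c^*$ be the highest candidate with $Z_R(c)\ge\xi$, or $c_0$ if there is none. Use the price of $c^*$, and evaluate all demands in the following steps at $c^*$.
3. A voter is *excluded* if some change in its own report would change $c^*$. Quoters and excluded voters keep their entitlements.
4. Let $a^+$ and $a^-$ count the balancers with $z_i>0$ and $z_i<0$. Each voter $i$ that is not excluded buys and sells, respectively,
$$\min\Big\{z_i^+,\Big(a^--\sum_{j\in R,\,j<i}z_j^+\Big)^+\Big\},\qquad \min\Big\{z_i^-,\Big(a^+-\sum_{j\in R,\,j<i}z_j^-\Big)^+\Big\}.$$
The sums include excluded voters. Let $Y$ be the voters' total net purchase.
5. Each balancer $i$ buys and sells, respectively,
$$\min\Big\{z_i^+,\Big(Z_B^--Y-\sum_{j\in B,\,j<i}z_j^+\Big)^+\Big\},\qquad \min\Big\{z_i^-,\Big(Z_B^++Y-\sum_{j\in B,\,j<i}z_j^-\Big)^+\Big\}.$$

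### B. Theoretical Analysis

**Theorem 4 (Stable Price).** *In every market, Algorithm 1 is admissible, allocates all items, and always has $\Lambda\le L$. For each agent and all reports of the others, with probability at least $1-3M/L$ no misreport of that agent changes the price or raises its utility.*

**Theorem 5 (Integer Entitlements).** *In every market with integer entitlements, Algorithm 2 is admissible and truthful and allocates all items. On every profile $\mathbb E\Lambda=O(\sqrt n)$, with a constant depending only on $M$.*

To combine the results, take $L=\lceil3M/q\rceil$ when $q>0$. Also note that a fixed rounding of the entitlements at price zero is admissible and truthful, and has $\Lambda\le Mn$. Theorems 2, 4 and 5 then give the following.

**Corollary 1 (Optimal Trade-off).** *Fix $M\ge2$. For even $n$ and $q\in[0,1]$, let $\lambda^*$ be the infimum of the bounds on $\mathbb E\Lambda$ that admissible $q$-manipulable mechanisms can guarantee over all $n$-agent markets and profiles. Then $1+\lambda^*=\Theta(\min\{n,1/q\})$. Over markets with integer entitlements, $1+\lambda^*=\Theta(\min\{\sqrt n,1/q\})$.*

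Any market can be converted into one with integer entitlements. Draw $u$ uniformly from $[0,1)$ and set
$$\tilde e_i=\Big\lfloor u+\sum_{j\le i}e_j\Big\rfloor-\Big\lfloor u+\sum_{j<i}e_j\Big\rfloor .$$
Then $\tilde e_i\in\{\lfloor e_i\rfloor,\lceil e_i\rceil\}$, $\mathbb E\tilde e_i=e_i$ and $\sum_i\tilde e_i=C$. Running Algorithm 2 on $\tilde e$ is truthful and satisfies the original NIR constraint. It misplaces $O(\sqrt n)$ items in expectation relative to the rounded market. This avoids Theorem 1 because payments are now settled against $\tilde e$.

## VI. Conclusion

Settling fractional rights at the market price gives every agent a stake in that price. In the worst case, this makes truthfulness for every seed incompatible with asymptotic efficiency, even with unit demand. For a fixed demand bound $M\ge2$, we determined the optimal trade-off between misallocation and the probability of profitable manipulation, for both fractional and integer entitlements.

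The lower bounds use priors with atoms. They also do not exclude mechanisms in which the gains and losses from a misreport cancel in expectation, which the incentive-compatibility definition of [1] permits. We leave open the optimal loss under that definition and the optimal exponent in Theorem 3.

## Appendix

### A. Proof of Lemma 1

By concavity and monotone demand, if $p<t_{ij}$ then quantity $j$ is affordable and the increment $U_i(j,p)-U_i(j-1,p)$ is nonnegative. The same holds at $p=t_{ij}$, by continuity if $t_{ij}>0$ and because $v_i(j)\ge0$ if $t_{ij}=0$. If $p>t_{ij}$ and $j$ is affordable, the increment is negative.

Affordability does not depend on the report, and quantities up to $e_i$ are affordable at every price. This proves the affordability claim and the monotonicity up to $d$.

Now let $d<j\le\bar d$, so that $t_{ij}\le p$. If $t_{ij}<p$, the increment is negative. Suppose $t_{ij}=p$. Then either $j\le e_i$, or the reported key exceeds the true key, in which case the reported threshold exceeds $p$. In both cases $j$ is affordable at prices slightly above $p$. The increment is negative at those prices, and hence nonpositive at $p$. ∎

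### B. A Path of Profiles

Theorems 2 and 3 share a construction. Let $k_0$ be a sufficiently large absolute constant, and take an integer $k$ with $k_0\le k\le n/1000$. Put $K=64k$ and $m=n/2-K$, so that $C=m+K$. Fix $\theta\in[3,4]$.

- The first $m$ agents are *test agents*. Their marginal values are $(25,0)$, $(25,\theta)$ or $(25,5)$, called *low*, *middle* and *high*.
- The next $K$ agents are *fringe agents*, with values $(1,0)$.
- The remaining agents have values $(0,0)$.

Test and fringe agents have entitlement $r$, where $r=1/2$ in the half-item market and $r=0$ in the whole-item market. A test agent's first threshold is $10/(1-r)$. All other thresholds equal the marginal values, so $x^*$ maximizes welfare.

Give each test agent an independent uniform mark in $[0,m]$. In the random profile $V(\alpha,\beta)$, it is high if its mark is below $\alpha$, middle if its mark lies in $[\alpha,\beta)$, and low otherwise. The path starts at $V(63k,63k)$. In *phase 1*, $\beta$ rises to $65k$. In *phase 2*, $\alpha$ falls to $k$. The seed is the same throughout.

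Agents *switch* to the middle type one at a time, from low in phase 1 and from high in phase 2. The number $\nu$ of switches is binomial with mean $K$. Let $x$ and $x'$ be the switching agent's allocations just before and just after its switch, and define
$$S=\sum_{\text{switches}}\big(\mathbf 1[x=2]-\mathbf 1[x'=2]\big).$$

Conditional on agent $i$ switching at $(\alpha,\beta)$, the other agents are distributed as in $V(\alpha,\beta)$. The expectation of a sum over switches is therefore the integral, along the path, of the expected summand averaged over test agents. The path has length $K$.

**Lemma 3.** *Suppose an admissible mechanism has $\mathbb EW\le\lambda:=2^{-20}k$ under every $V(\alpha,\beta)$ on the path. Then $\Pr[S>k/2]\ge2^{-15}$, and the starting price exceeds $2$ with probability at most $2^{-18}$.*

*Proof.* Let $F(t)$ count the allocated items whose marginal value exceeds $t$, and let $F^*(t)\ge F(t)$ be the count under $x^*$. Then $W=\int_0^\infty(F^*-F)\,dt$. The possible marginal values are at least $1$ apart, so
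$$F^*(t)-F(t)\le W\qquad\text{for all }t\ge0. \tag{2}$$

Let $H$ be the number of high agents. It has mean $\alpha\le K-k$ and variance at most $K$. Since $(H-K)^+\le(H-\alpha)^2/(4k)$, we have $\mathbb E\min\{H,K\}\ge\alpha-16$.

Apply (2) at $t=\theta$, where $F^*(\theta)=m+\min\{H,K\}$. At least $\min\{H,K\}-W$ high agents receive two items, and at most $K-\min\{H,K\}+W$ middle agents do.

Let $\pi_y$ be the probability that a test agent of type $y$ receives two items, averaged over test agents. With $\lambda'=\lambda+16\le k/20$, we get in phase 2
$$\pi_{\rm high}\ge1-\frac{\lambda'}{\alpha},\qquad \pi_{\rm middle}\le\frac{K-\alpha+\lambda'}{65k-\alpha}=1-\frac{k-\lambda'}{65k-\alpha}.$$
Phase 1 contributes at least $-2k$ to $\mathbb ES$. Integrating over $\alpha\in[k,63k]$ gives
$$\mathbb ES\ge-2k+(k-\lambda')\ln32-\lambda'\ln63\ge k.$$
We also have $S\le\nu$ and $\mathbb E\nu^2\le2K^2$. By Cauchy–Schwarz,
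$$k/2\le\mathbb E\big[\nu\,\mathbf 1[S>k/2]\big]\le\sqrt{2K^2\Pr[S>k/2]},$$
which is the first claim.

If a fringe agent receives an item, NIR gives $p\le2$. If none does at the starting profile, then (2) at $t=0$ gives $W\ge K-H$. This requires $H\ge K-k/2$ or $W\ge k/2$. By the Chebyshev and Markov inequalities, its probability is at most $256/k+2\lambda/k\le2^{-18}$. ∎

We record two facts about a test agent's utility, omitting the constant $w_i$.

**(F1)** Any outcome in which it receives an item gives it at least $25-10=15$. Any outcome in which it receives none gives it $rp\le10$. Indeed, in the half-item market WBB implies that someone is served whenever $p>0$, and that agent's budget forces $p\le20$.

**(F2)** Write $u=\theta-p$. A middle agent with $x\in\{1,2\}$ items has utility $(x-r)u$ plus a constant that does not depend on $x$ or $p$.

### C. Proof of Theorem 2

Take $\theta=3$. Let $k=\lfloor2^{-26}\min\{n,1/q\}\rfloor$ in the half-item market, and $k=\lfloor2^{-26}\min\{\sqrt n,1/q\}\rfloor$ in the whole-item market. If $k<k_0$, the claim is trivial for small $\delta$. Otherwise it suffices to refute the hypothesis of Lemma 3, so assume that it holds.

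Call a switch *sound* if neither of the switching agent's two types gains by reporting the other. In the whole-item market, require also that $x,x'\ge1$.

Consider a sound switch, with $u$ and $u'$ evaluated before and after it. By (F1), either $x,x'\ge1$, or $x=x'=0$ in the half-item market. In the first case, (F2) gives $(x'-r)u'\ge(x-r)u$. In the second case, both types strictly prefer a higher price, so $u'=u$. In either case,
$$u'\ge a^{\mathbf 1[x=2]-\mathbf 1[x'=2]}\,u,\qquad a=\frac{2-r}{1-r}\ge2 .$$

If the starting price is at most $2$ and all switches are sound, the final value of $u$ is at least $a^S$. Prices are nonnegative, so $a^S\le3$ and $S\le1$. By Lemma 3, some switch is therefore unsound with probability at least $2^{-15}-2^{-18}>2^{-16}$.

In the half-item market, the expected number of unsound switches is at most $2qK\le2^{-19}$, a contradiction.

In the whole-item market, (2) at $t=5$ shows that at most $W$ test agents receive nothing. So the average probability that a low agent receives nothing is at most $\lambda/(m-\beta)\le4\lambda/n$. If another type receives nothing while the low report would receive an item, that report is profitable by (F1). Hence each type receives nothing with average probability at most $q+4\lambda/n$. The expected number of unsound switches is at most
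$$K\,(4q+8\lambda/n)<2^{-16},$$
again a contradiction. ∎

### D. Proof of Theorem 3

Let $k=\lfloor\delta_1\min\{n,\epsilon^{-1/2}\}\rfloor$ for a small constant $\delta_1$. As before, assume that $k\ge k_0$ and that $\mathbb EW\le2^{-20}k$ on every profile of the construction, for every $\theta\in[3,4]$. Put
$$\bar\nu=2^{18}K,\qquad \eta=\frac{2^{-19}}{\bar\nu+1}.$$
Since $\epsilon\le\delta_1^2/k^2$, we can choose $\delta_1$ so that $8\epsilon\bar\nu\le\eta$.

*Single changes.* Change one test agent's type, keeping everything else fixed. Approximate truthfulness has three consequences.

- By (F1), the agent receives an item under both types or under neither.
- The higher type receives at least as many items. This follows by adding the two incentive constraints, because the second values differ by at least $1>2\epsilon$.
- If the allocation is unchanged, the price moves by at most $2\epsilon$, because $|x-1/2|\ge1/2$.

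Together with (F2), these give the following rules.

1. A change from low to middle has $u'\ge\min\{u,0\}-2\epsilon$.
2. A change from high to middle either keeps the allocation and has $u'\ge u-2\epsilon$, or reduces it from two items to one and has $u'\ge3u-2\epsilon$.
3. A middle agent can be made high (if it has two items) or low (otherwise) while moving the price by at most $2\epsilon$.

*A short list of prices.* Let $A$ be the set of agents that switch in phase 1. For $X\subseteq A$, let $P(X)$ be the price at the starting profile with the members of $X$ made high. Put $X_0=\emptyset$. While $X_j\ne A$, let $X_{j+1}$ minimize $P$ over the strict supersets of $X_j$ within $A$, breaking ties by a fixed rule. This chain has at most $\nu+1$ members and does not depend on $\theta$.

Now draw $\theta$ uniformly from $[3,4]$. By Lemma 3, Markov's inequality and the choice of $\eta$, the following hold together with probability at least $2^{-15}-3\cdot2^{-18}>0$:
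$$S>k/2,\qquad P(\emptyset)\le2,\qquad\nu\le\bar\nu,\qquad|P(X_j)-\theta|>\eta\ \text{ for all }j.$$
Fix such a realization, and let $j$ be the last index with $P(X_j)<\theta$. Then $P(X_j)<\theta-\eta$. Every $X$ with $X_j\subsetneq X\subseteq A$ has $P(X)\ge P(X_{j+1})>\theta+\eta$.

*The price stays below $\theta$.* Start from the profile defining $P(X_j)$, and make the members of $A\setminus X_j$ middle. By rule 1, the resulting price satisfies $p\le\theta+2\epsilon\bar\nu$.

Applying rule 3 to these agents one at a time shows that $|P(X)-p|\le2\epsilon\bar\nu$ for some $X$ with $X_j\subseteq X\subseteq A$. Then $P(X)\le\theta+\eta/2$, so $X=X_j$. Hence $u=\theta-p\ge3\eta/4$.

*The gap then grows.* From the profile with price $p$, make the members of $X_j$ middle. This reaches the end of phase 1, and we continue through phase 2. In total these are at most $\bar\nu$ changes from high to middle.

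Let $y$ be $u$ minus $2\epsilon$ times the number of changes still to come. Initially $y\ge\eta/2$. By rule 2, $y$ never decreases, and it at least triples whenever the changing agent drops from two items to one.

Phase 1 contributes no positive terms to $S$, so phase 2 contains more than $k/2$ such drops. At the end, $3^{k/2}\eta/2\le u\le4$. Since $\eta=\Theta(1/k)$, this fails for $k\ge k_0$. ∎

### E. Proof of Theorem 4

*Admissibility and loss.* There are at least $C$ real keys, and at most $\sum_i\lfloor e_i\rfloor\le C$ of them have infinite thresholds. So $c$ exists, has a finite price, and satisfies $C\le\sum_i d_i(c)\le C+L$. All $C$ items are allocated and $x\le d(c)$. Thus payments sum to zero, and (1) gives $\Lambda\le L$.

As in [1], the rationing rule can be written as $x_i=\min\{d_i(c),K_i\}$, where
$$K_i=\max\Big\{\lfloor e_i\rfloor,\ C-\sum_{j<i}d_j(c)-\sum_{j>i}g_j\Big\}.$$
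Hence $x_i$ lies between $d_i(c)$ and $\lfloor e_i\rfloor$. Lemma 1 gives affordability and $U_i(x_i,p)\ge U_i(\lfloor e_i\rfloor,p)$, which implies NIR.

*Incentives.* Given $c$, the cap $K_i$ does not depend on $i$'s report. By Lemma 1, a misreport that leaves $c$ unchanged is not profitable.

Rank the keys that do not belong to $i$, including the dummies. Let $X$ consist of the labels in positions $C+1,\dots,C+L-M$ of this list. Let $X'$ consist of $i$'s labels and all labels in positions from $C-M+1$ to $C+L$.

Inserting $i$'s keys increases each position by at most $M$. So, whatever $i$ reports, the set of labels considered in step 3 contains $X$ and is contained in $X'$. If the first-priority label of $X'$ lies in $X$, then $c$ is the same for all reports of $i$. This has probability
$$\frac{|X|}{|X'|}\ge\frac{L-M}{L+2M}\ge1-\frac{3M}{L}.\qquad∎$$

### F. Proof of Theorem 5

*Admissibility.* We have $-Z_B^+\le-a^+\le Y\le a^-\le Z_B^-$. In total, balancers buy $\min\{Z_B^+,Z_B^--Y\}$ items and sell $\min\{Z_B^-,Z_B^++Y\}$. Their net sale is $Y$, so all items are allocated and payments sum to zero. Each $x_i$ lies between $e_i$ and $d_i(c^*)$, so Lemma 1 gives affordability and NIR.

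*Truthfulness.* Whether an agent is a quoter or an excluded voter does not depend on its own report. Such an agent receives $e_i$ items and pays nothing.

Any other voter faces a level and two caps that do not depend on its report. By Lemma 1, it cannot gain.

A balancer affects neither $c^*$ nor the exclusions. Suppose its true net demand is positive. All reports with positive net demand produce the same $a^\pm$, $Y$ and $Z_B^-$, and hence the same cap. Every other report gives it at most $e_i$ items. By Lemma 1, truthful reporting is optimal. Negative net demand is symmetric, and a balancer with zero net demand is already at its peak.

*Sampling error.* From now on, implicit constants depend only on $M$. Let $Z$ and $Z^\pm$ denote totals over all agents, and put
$$\Delta=\sup_c\big(|Z_R^+(c)-\gamma Z^+(c)|+|Z_R^-(c)-\gamma Z^-(c)|\big).$$
We have $z_i^+(c)=\sum_{j>e_i}\mathbf 1[\kappa_{ij}\ge c]$ and $z_i^-(c)=\sum_{j\le e_i}\mathbf 1[\kappa_{ij}<c]$. For each fixed $j$, the contribution to either error is a partial sum of the independent centered variables $\mathbf 1[i\in R]-\gamma$, taken in a fixed order. Doob's $L^2$ inequality gives $\mathbb E\Delta\le2M\sqrt n$. At every level,
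$$|Z_{Q\cup B}-MZ_R|=|Z-(M+1)Z_R|\le(M+1)\Delta. \tag{3}$$

*Excess demand.* We show that $\mathbb E|Z(c^*)|=O(\sqrt n)$. Since $d_i(c_0)=N_i\ge e_i$, we always have $Z_R(c^*)\ge0$. By (3), it suffices to bound $\mathbb EZ_R(c^*)$ from above.

Condition on $R$ and $\xi$. If $Z_R(c_0)<\xi$, then $Z_R(c^*)<\xi$. Otherwise, let $c^\circ$ be the voter key at which $Z_R(c^\circ)=\xi$. Its threshold is finite, because infinite thresholds occur only for $j\le e_i$. Then $c^*$ is the highest quoter key below $c^\circ$, or $c_0$ if there is none.

Descending from $c^\circ$, each newly encountered non-voter is a quoter independently with probability $n^{-1/2}$. So the number $T$ of non-voter keys in $[c^*,c^\circ)$ has mean at most $M\sqrt n$. Applying (3) at both levels gives
$$MZ_R(c^*)\le M\xi+T+2(M+1)\Delta,$$
which proves the claim.

*Excluded voters.* One voter changes $Z_R$ by at most $M$ at every level. So a voter can be excluded only if some candidate $c$ has $|Z_R(c)-\xi|\le M$. Given the groups, this has probability at most $(2M+1)/\sqrt n$ for each candidate with $Z_R(c)\in[1-M,\lceil\sqrt n\rceil+M]$, and probability zero for every other candidate.

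Distinct non-voter keys have distinct integer values of $Z_{Q\cup B}$. By (3), only $O(\sqrt n+\Delta)$ of them have $Z_R$ in this interval. Given $R$, each is a candidate with probability at most $n^{-1/2}$. The expected number of such candidates, including $c_0$, is therefore $O(1)$. An exclusion occurs with probability $O(n^{-1/2})$, so the expected number of excluded voters is $O(\sqrt n)$.

*Voters' caps.* The caps withhold at most $(Z_R^+-a^-)^+$ purchases from voters. We have $Z_R^+\le\gamma Z^++\Delta$. Since $(1-\gamma)/M=\gamma$, we also have
$$a^-\ge Z_B^-/M\ge\gamma Z^--\Delta-|Q|.$$
So at most $|Z(c^*)|+2\Delta+|Q|$ purchases are withheld. The same bound holds for sales.

*Total loss.* Let $E=\sum_{i\in Q\cup R}|x_i-d_i(c^*)|$. The preceding bounds and $\mathbb E|Q|\le\sqrt n$ give $\mathbb EE=O(\sqrt n)$. For the balancers,
$$\sum_{i\in B}|x_i-d_i(c^*)|=|Z_B+Y|\le|Z(c^*)|+E.$$
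Inequality (1) now gives $\mathbb E\Lambda=O(\sqrt n)$. ∎
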